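# THE CRITICAL DIMENSION OF ADAPTIVE WEIGHTS SMOOTHING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive weights smoothing (AWS) is usually described as dimension free. If every iteration receives a fresh sample, a parameter $\lambda$ of order $\log n$ indeed lets all local models grow freely under homogeneity, in any dimension $d$. We ask whether this propagation property withstands a slight correlation of the errors when, as in practice, one sample is used throughout. For the default kernels of local polynomial AWS it does if and only if $d\le3$. For $d\ge4$ the smallest safe $\lambda$ has the exact order $\{n/(\log n)^{\log_21.25}\}^{(d-3)/(2d)}$. This holds for every polynomial degree and memory parameter, and for an arbitrarily small fixed neighborhood of white noise. Below this value, a suitable almost white noise makes the local models reject nearly all their neighbors. The transition is governed by the Lebesgue constant of the location kernel and occurs at the critical index of Bochner–Riesz summation.

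*Mathematics Subject Classification.* 62G05, 62M40, 42B08.

*Key words and phrases.* adaptive weights; propagation condition; correlated errors; Lebesgue constant.

## 1. Introduction

Polzehl and Spokoiny (2003), cited below as PS2003, extended the adaptive weights method of Polzehl and Spokoiny (2000) to local polynomial regression. The method enlarges its bandwidth step by step. It downweights a neighbor when the two local fits from the preceding step differ significantly, on a scale set by a parameter $\lambda$. The basic requirement is *propagation*: if the parametric model holds globally, no neighbor should be rejected. Theorem 6.1 of PS2003 gives this for $\lambda\ge C\log n$, assuming that each step has its own independent sample. The dimension and the smoothness of the location kernel play no role there. Independence among the errors of one sample is not essential either, since the proof only needs an upper bound on their covariance matrix.

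Polzehl and Spokoiny (2006) retain an assumption of independence between weights and observations. Becker and Mathé (2013) and Becker (2013) avoid it by calling $\lambda$ admissible when a propagation property holds, and by finding such a value through simulation. These papers treat independent observations. Yet the method is applied to spatially correlated data, see Tabelow et al. (2006). Correlation is known to mislead data-driven smoothers by changing the variance of local averages, see Opsomer, Wang and Yang (2001). It is natural to expect that a correlation which hardly changes the variance of *any* linear statistic is harmless.

We show that this expectation is correct up to dimension three and wrong from dimension four on. The default location weights $(1-|x-y|^2/h^2)_+$ are the Bochner–Riesz multipliers of order one. We prove that the procedure propagates once $\lambda$ exceeds a multiple of $\log n$ plus the Lebesgue constant of these multipliers. That constant is bounded for $d\le2$, logarithmic for $d=3$, and of order $h^{(d-3)/2}$ for $d\ge4$. Our main result is a converse. For $d\ge4$ we construct an almost white stationary noise which starts a quadratic feedback between weights and estimates, and we determine, up to a constant factor, the first bandwidth at which propagation can break down. We know of no earlier result showing that a logarithmic $\lambda$ can be insufficient.

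The proofs borrow three ideas. Function classes are measured by their Gaussian complexity, as in Bartlett and Mendelson (2002). An explicit Gaussian part is subtracted and its powers are Wick ordered, as in Da Prato and Debussche (2003). The feedback term is analogous to the Onsager term in approximate message passing, see Bayati and Montanari (2011).

Section 2 recalls the procedure and introduces the Lebesgue constant. Section 3 presents the results, and Section 4 discusses their scope. The longer proofs are in the Appendix.

## 2. Local polynomial smoothing by adaptive weights

Let $\mathcal X=\{1,\dots,H\}^d$ and $n=H^d$. We observe
$$Y_x=f(x)+\varepsilon_x,\qquad x\in\mathcal X.$$
Fix a degree $q\ge0$. Let $\psi(v)$ be the vector of monomials of degree at most $q$ in $v\in\mathbb R^d$, with first entry $1$.

**2.1. Description of the procedure.** The ingredients are a location kernel $K$, a statistical kernel $K_s$, a memory parameter $\eta\in[0,1)$, a nominal variance $\sigma^2$ and the parameter $\lambda$. The bandwidths are $h_k=a^kh_0$ with $a>1$, and $k^*$ is the last index with $h_k\le h_{\max}$. We assume $h_{\max}\le H$.

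Given weights $w_k(x,y)$, let $\widehat P_{k,x}$ minimize $\sum_yw_k(x,y)(Y_y-P(y))^2$ over polynomials $P$ of degree at most $q$. Put $\widehat f_k(x)=\widehat P_{k,x}(x)$. The initial weights are $w_0(x,y)=K((y-x)/h_0)$. For $k\ge1$,
$$s_k(x,y)=\frac1{2\sigma^2\lambda}\sum_{u\in\mathcal X}w_{k-1}(x,u)\bigl(\widehat P_{k-1,x}(u)-\widehat P_{k-1,y}(u)\bigr)^2,$$
$$w_k(x,y)=\eta\,w_{k-1}(x,y)+(1-\eta)\,K\bigl((y-x)/h_k\bigr)\,K_s\bigl(s_k(x,y)\bigr).$$
This is the algorithm of PS2003, Section 3.4, with the extension penalty switched off, as it is in their theorems. All steps use the same data. A bar, as in $\bar f_k$, marks the nonadaptive version obtained with $K_s\equiv1$. The propagation event is
$$\mathcal P=\bigl\{K_s(s_k(x,y))>1/2\ \text{ for all }1\le k\le k^*\text{ and }|x-y|\le h_k\bigr\}.$$

**2.2. The Lebesgue constant of the location kernel.** For a function $F$ on $\mathbb Z^d$ write
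$$\widehat F(\xi)=\sum_yF(y)e^{i\xi\cdot y},\qquad \|F\|_A=(2\pi)^{-d}\int_{[-\pi,\pi]^d}|\widehat F(\xi)|\,d\xi .$$
The Lebesgue constant of $K$ is $\mathcal L(h)=\|K(\cdot/h)\|_A$. Our main example is
$$K(v)=(1-|v|^2)^\delta\,\mathbf 1(|v|<1),\qquad \delta\ge0,\qquad \kappa:=\frac{d-1}2-\delta.\tag{2.1}$$
For this kernel and $h\ge1$ it is classical that
$$\mathcal L(h)\le C\ \ (\kappa<0),\qquad \mathcal L(h)\le C\log(2h)\ \ (\kappa=0),\qquad \mathcal L(h)\asymp h^\kappa\ \ (\kappa>0).\tag{2.2}$$
See Stein (1961) for $\kappa=0$, Babenko (1971) for $\kappa>0$, and the survey by Liflyand (2006).

## 3. Propagation under weakly correlated errors

We use the following assumptions.

- **(A1)** The function $f$ is a polynomial of degree at most $q$. The errors are centered Gaussian with covariance matrix $\Sigma\le2\sigma^2I$.
- **(A2)** The kernel $K$ is even, takes values in $[0,1]$, vanishes outside the unit ball and is bounded away from zero near the origin. The constant $h_0\ge1$ is such that the eigenvalues of $h_k^{-d}\sum_{y\in\mathcal X}(K\psi\psi^\top)((y-x)/h_k)$ are bounded away from zero, uniformly in $H$, $x$ and $k\le k^*$.
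- **(A3)** The kernel $K_s:[0,\infty)\to[0,1]$ is nonincreasing and tends to zero. Near the origin it is a convergent power series $1-c_su+\cdots$.
- **(A4)** The kernel $K$ is given by (2.1), and $c_s>0$.

The identifiability requirement in (A2) holds for every sufficiently large $h_0$. The defaults of PS2003 are $\delta=1$, $K_s(u)=e^{-u}\mathbf 1(u\le6)$, $\eta=1/2$ and $a=1.25^{1/d}$. They satisfy (A3) and (A4) with $\kappa=(d-3)/2$.

Positive constants $c,C$ depend only on $d,q,K,K_s,\eta,a,h_0$, and $n$ is assumed to exceed such a constant.

**3.1. Sufficient conditions for propagation.** The first result applies to any location kernel satisfying (A2).

**Theorem 3.1.** *Assume (A1)–(A3) and put $\Lambda=\log n+\max_{k\le k^*}\mathcal L(h_k)$. If $\lambda\ge C\Lambda$, then with probability at least $1-1/n$ the event $\mathcal P$ occurs and, for all $x$ and $k\le k^*$,*
$$|\widehat f_k(x)-\bar f_k(x)|\le C\,\frac\Lambda\lambda\,\sigma\sqrt{\frac{\log n}{h_k^d}} .$$

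For $\kappa>0$ this covers bandwidths up to order $\lambda^{1/\kappa}$. Propagation in fact lasts about $\log_2\log\lambda$ steps longer. Define
$$h^*(\lambda)=\lambda^{1/\kappa}(\log\lambda)^{\log_2a}.$$

**Theorem 3.2.** *Assume (A1)–(A4) and $\kappa>0$. If $\lambda\ge\log^2n$ and $h_{\max}\le c\,h^*(\lambda)$, then $\mathbf P(\mathcal P)\ge1-1/n$.*

**3.2. Breakdown of propagation.** The main theorem shows that the bandwidth $h^*(\lambda)$ cannot be improved.

**Theorem 3.3.** *Assume (A2)–(A4) and $\kappa>0$. Let $\lambda$ be large and $1/\log\lambda\le\rho\le1/2$. There exist*

- *a centered stationary Gaussian field $\varepsilon$ on $\mathbb Z^d$ with variance $\sigma^2$ and spectral density between $(1-\rho)\sigma^2$ and $(1+\rho)\sigma^2$, and*
- *an index $k$ with $h_k\le C\rho^{-1/\kappa}h^*(\lambda)$,*

*with the following property. Let $f$ be a polynomial of degree at most $q$, let $k\le k^*$, and let $x$ be at distance at least $Ch_k$ from the boundary of $\mathcal X$. Then, with probability $1-o(1)$,*
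$$\sum_yw_{k-1}(x,y)\bigl(\widehat P_{k-1,x}(y)-f(y)\bigr)^2\ge\sigma^2\lambda^{5/4},\tag{3.1}$$
*and $s_k(x,y)\ge\lambda^{1/4}$ for all but a fraction $o(1)$ of the points $y$ with $|y-x|\le h_k$. Here $o(1)\to0$ as $\lambda\to\infty$, uniformly in $n$, $x$ and $\rho$.*

The spectral density is normalized to equal $\sigma^2$ for white noise. Thus every linear statistic has its white noise variance up to a factor $1\pm\rho$, and $\rho$ may tend to zero. In particular, the nonadaptive counterpart of the sum in (3.1) is $O_P(\sigma^2)$. The adaptive fit is far worse, and with the default $K_s$ almost every neighbor then receives the factor $K_s(s_k)=0$.

Here is an informal explanation for $q=0$ and $\eta=0$. Let $g_k$ be the suitably scaled covariance between $\widehat f_k(y)$ and $\varepsilon_y$. The weight of $\varepsilon_y$ at $x$ contains the cross term $\widehat f_k(x)\widehat f_k(y)$. After summation over $y$, this term returns the old error at $x$, multiplied by $g_k$. Up to constants,
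$$g_{k+1}\approx\frac1{\lambda\sigma^2}\sum_yK(y/h_{k+1})\operatorname{Cov}(\varepsilon_0,\varepsilon_y)+g_k^2 .$$
The first term can be as large as $\rho\mathcal L(h_{k+1})/\lambda$. Once it exceeds a constant, repeated squaring produces a power of $\lambda$ in about $\log_2\log\lambda$ steps.

**3.3. The critical value of $\lambda$.** Let $h_{\max}=H$ and fix $\rho\in(0,1/2]$. Call $\lambda_0$ *safe* if $\mathbf P(\mathcal P)\ge1/2$ for all $\lambda\ge\lambda_0$ and all models (A1) with $\|\Sigma-\sigma^2I\|\le\rho\sigma^2$ in operator norm. Let $\lambda_n^*$ be the infimum of the safe values.

**Corollary 3.4.** *Under (A2)–(A4), with constants that may also depend on $\rho$,*
$$\lambda_n^*\asymp\log n\quad\text{if }\delta\ge\frac{d-1}2,\qquad\qquad\lambda_n^*\asymp\frac{n^{\kappa/d}}{(\log n)^{\kappa\log_2a}}\quad\text{if }\delta<\frac{d-1}2 .$$

*Proof.* Let $\kappa>0$ and denote the last fraction by $\lambda_n$. For fixed $t>0$ and large $n$ we have $h^*(t\lambda_n)\asymp t^{1/\kappa}H$, with constants independent of $t$. Apply Theorem 3.2 for large $t$ and Theorem 3.3 for small $t$.

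For $\kappa\le0$ the upper bound follows from Theorem 3.1 and (2.2). For the lower bound take $\Sigma=\sigma^2I$. For adjacent interior points $x,y$, the variable $\lambda s_1(x,y)$ is a fixed nonnegative Gaussian quadratic form. It is nonzero, because $\widehat P_{0,y}$ depends on an observation that $\widehat P_{0,x}$ does not use. The grid contains $cn$ independent copies of this form. Their maximum exceeds $c\log n$ with probability tending to one. □

The logarithmic choice of $\lambda$ is therefore safe exactly for $d\le3$ with the default location kernel, and only for $d=1$ with the uniform kernel on a ball.

**3.4. The role of the assumptions.** The breakdown needs the reuse of the sample. With a fresh copy of the errors at each step, the fits are Gaussian given the weights. The argument of PS2003 then gives propagation for $\lambda\ge C\log n$ under (A1), in every dimension.

It also needs both parts of (A4). By Theorem 3.1, a logarithmic $\lambda$ suffices in every dimension for the product kernel $\prod_i(1-dv_i^2)_+$, whose Lebesgue constant is bounded. It suffices as well if $K_s=1$ near zero, as in the simulations of Becker and Mathé (2013). Indeed, with high probability all nonadaptive penalties are at most $C\lambda^{-1}\log n$, and then $w_k=\bar w_k$ by induction. In contrast, no fixed memory parameter $\eta<1$ prevents the breakdown.

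## 4. Summary and Outlook

For local polynomial AWS with the kernels (A4), run on a single sample, we have found the exact order of the smallest $\lambda$ that guarantees propagation near white noise. It is logarithmic at and above the Bochner–Riesz critical index and polynomial below it. An analysis based on independent samples cannot detect this transition.

The lower bound is a worst-case, asymptotic statement. Its correlation is tuned to $\lambda$ and to one of the bandwidths, and we do not claim that ordinary short-range correlation has the same effect. We have not followed the procedure beyond the breakdown, or studied it with the extension penalty or the control step of PS2003.

## 5. Appendix

We take $\sigma=1$. At step $k$ the letter $v$ stands for $(y-x)/h_k$.

**5.1. The normalized recursion.** Put
$$B_k(x)=h_k^{-d}\sum_yw_k(x,y)\psi(v)\psi(v)^\top,\qquad z_k(x)=\lambda^{-1/2}h_k^{-d/2}\sum_yw_k(x,y)\psi(v)\varepsilon_y,$$
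and $t_k=B_k^{-1}z_k$. Then
$$\widehat P_{k,x}(y)-f(y)=(\lambda/h_k^d)^{1/2}\,t_k(x)^\top\psi(v).\tag{5.1}$$
For a function $F(x,y)$ define
$$S_kF(x)=h_k^{-d}\sum_yK(v)F(x,y),\qquad T_kF(x)=\lambda^{-1/2}h_k^{-d/2}\sum_yK(v)F(x,y)\varepsilon_y .$$
Here a function $u$ on $\mathcal X$ is read as $F(x,y)=u(y)$.

Define the diagonal matrix $D$ by $\psi(av)=D\psi(v)$, and put $V=a^{-d/2}D^{-1}$. Define $R=R(v)$ by $(R(v)t)^\top\psi(u)=t^\top\psi(u-av)$. Its entries are polynomials of degree at most $q$, and $(R-I)^{q+1}=0$. The procedure becomes $B_0=S_0[\psi\psi^\top]$, $z_0=T_0\psi$ and
$$\begin{aligned}
B_k&=\eta VB_{k-1}V+(1-\eta)S_k[K_s(s_k)\psi\psi^\top],\\
z_k&=\eta Vz_{k-1}+(1-\eta)T_k[K_s(s_k)\psi],\\
s_k&=\tfrac12\Delta_k^\top B_{k-1}(x)\Delta_k,\qquad \Delta_k(x,y)=t_{k-1}(x)-R(v)t_{k-1}(y).
\end{aligned}\tag{5.2}$$
By (A2), $cI\le\bar B_k\le CI$.

**5.2. The size of a random function.** We use two facts about bounded centered Gaussian processes, see Adler and Taylor (2007, Chapter 2). By the Sudakov–Fernique inequality, smaller increment variances give a smaller expected supremum. By the Borell–TIS inequality, the supremum exceeds its mean by $r$ with probability at most $e^{-r^2/(2s^2)}$, where $s^2$ is the maximal variance.

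Set $L=\log n$ and
$$\Lambda_k=L+\max_{l\le k}\mathcal L(h_l),\qquad\mu=\sqrt{L/\lambda},\qquad\tau_k=\Lambda_k/\lambda,\qquad\Omega_k=\Lambda_k/\sqrt L\ge1 .$$
A *class* is a nonrandom bounded set $\mathcal F$ of real functions on $\mathcal X$ that contains $0$. Let $|\mathcal F|_\infty$ be the supremum of their sup-norms. With auxiliary independent standard normal variables $\zeta_x$, put
$$W_Q(\mathcal F)=\mathbf E\sup_{u\in\mathcal F}\sum_{x\in Q}\zeta_xu(x),\qquad[\mathcal F]_k=\frac{\max_QW_Q(\mathcal F)}{\Omega_kh_k^{d/2}},\qquad\|\mathcal F\|_k=\max\{|\mathcal F|_\infty,[\mathcal F]_k\}.$$
The maximum runs over the *$k$-cubes* $\{y\in\mathcal X:|y-x|_\infty\le h_k\}$, $x\in\mathcal X$. We call $[\mathcal F]_k$ the *width* of $\mathcal F$ and $\|\mathcal F\|_k$ its *size*.

**Lemma 5.1.**

*(i) Width and size are countably subadditive for sums and unions, and $\|\mathcal F\mathcal F'\|_k\le3\|\mathcal F\|_k\|\mathcal F'\|_k$.*

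*(ii) If $\phi$ is nonrandom and $|\phi|\le1$, then $\|\phi\mathcal F\|_k\le\|\mathcal F\|_k$ and $\|\{0,\phi\}\|_k\le C$.*

*(iii) For $l\le k$ we have $\|\mathcal F\|_k\le Ca^{d(k-l)/2}\|\mathcal F\|_l$.*

*(iv) The class $\{S_ku:|u|_\infty\le1\}$ has size at most $C$ and width at most $C/\Omega_k$.*

*Proof.* The functional $W_Q$ is additive for sums of classes, and a union of classes lies in their sum. Sudakov–Fernique gives
$$W_Q(\mathcal F\mathcal F')\le\sqrt2\,\bigl(|\mathcal F|_\infty W_Q(\mathcal F')+|\mathcal F'|_\infty W_Q(\mathcal F)\bigr)\tag{5.3}$$
and $W_Q(\phi\mathcal F)\le W_Q(\mathcal F)$. Also $W_Q(\{0,\phi\})\le|Q|^{1/2}$. This proves (i) and (ii).

Next, $W_Q$ is monotone and subadditive in $Q$, and a $k$-cube is covered by $Ca^{d(k-l)}$ $l$-cubes. Since $\Omega_k\ge\Omega_l$, this gives (iii). For (iv), $W_Q$ is at most $h_k^{-d}\sum_y\mathbf E|\sum_{x\in Q}K(v)\zeta_x|\le Ch_k^{d/2}$. □

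The Lebesgue constant enters through the next lemma.

**Lemma 5.2.** *Let $\|\mathcal F\|_k\le m$. There is a class $\mathcal G$ with*
$$|\mathcal G|_\infty\le C\tau_km/\mu,\qquad[\mathcal G]_k\le C\mu m\le C\tau_km/\mu,$$
*such that $T_k\mathcal F\subset\mathcal G$ with probability at least $1-n^{-3}$. If $\mathcal F=\{0,\phi\}$ with $|\phi|\le1$, one can take $\|\mathcal G\|_k\le C\mu$.*

*Proof.* Write $h=h_k$ and $\mathcal L=\mathcal L(h)$. For fixed $x$, Sudakov–Fernique bounds the expected suprema of the processes $u\mapsto\pm T_ku(x)$ by $\sqrt2\lambda^{-1/2}\Omega_km=\sqrt2\tau_km/\mu$. Their variances are at most $Cm^2/\lambda$. Since $\mu^2\le\tau_k$, Borell–TIS and a union bound give the sup-norm estimate. For a single function $\phi$, the Gaussian tail bound gives $C\mu$ instead.

For the width, factor $K(\cdot/h)=b*b'$ on $\mathbb Z^d$, where $b,b'$ are real and even and $|\widehat b|=|\widehat{b'}|$. Then $\|b\|_2^2=\|b'\|_2^2=\mathcal L$. Let $Q$ be a $k$-cube and $Q'$ the concentric cube of twice the radius. Consider the symmetric class
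$$\mathcal C=\bigl\{\varphi=\mathbf 1_{Q'}\,(b*\alpha):\ \|\alpha\|_2\le\sqrt{\mathcal L},\ |\varphi|_\infty\le\sqrt L\bigr\}.$$
By Cauchy–Schwarz,
$$W_{Q'}(\mathcal C)\le\sqrt{\mathcal L}\,\mathbf E\|b*(\zeta\mathbf 1_{Q'})\|_2\le C\mathcal Lh^{d/2}.$$
Hence (5.3) yields $W_{Q'}(\mathcal F\mathcal C)\le Cmh^{d/2}(\mathcal L+\sqrt L\,\Omega_k)\le Cmh^{d/2}\Lambda_k$. The sums in the next display have variances at most $Cm^2Lh^d$. The two Gaussian inequalities therefore show that, outside an event of probability $n^{-5}$,
$$\sup_{u\in\mathcal F,\,\varphi\in\mathcal C}\Bigl|\sum_y\varepsilon_yu(y)\varphi(y)\Bigr|\le Cmh^{d/2}\Lambda_k .\tag{5.4}$$

For any $\zeta\in\mathbb R^Q$ put
$$\alpha_\zeta=h^{-d/2}b'*(\zeta\mathbf 1_Q),\qquad\varphi_\zeta=\mathbf 1_{Q'}(b*\alpha_\zeta),\qquad r_Q(\zeta)=\max\Bigl\{\frac{\|\alpha_\zeta\|_2}{\sqrt{\mathcal L}},\frac{|\varphi_\zeta|_\infty}{\sqrt L}\Bigr\}.$$
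Then $\varphi_\zeta\in r_Q(\zeta)\mathcal C$ and $\sum_{x\in Q}\zeta_xT_ku(x)=\lambda^{-1/2}\sum_y\varepsilon_yu(y)\varphi_\zeta(y)$. So (5.4) implies that every $w\in T_k\mathcal F$ satisfies
$$\Bigl|\sum_{x\in Q}\zeta_xw(x)\Bigr|\le C\lambda^{-1/2}mh^{d/2}\Lambda_k\,r_Q(\zeta)\qquad\text{for all }\zeta\in\mathbb R^Q.\tag{5.5}$$
Let $\mathcal G$ consist of all $w$ that obey the sup-norm estimate and (5.5) for every $Q$. This set is nonrandom. For standard normal $\zeta$ we have $\mathbf E\|\alpha_\zeta\|_2^2\le C\mathcal L$, and each $\varphi_\zeta(y)$ has variance at most $C$. Thus $\mathbf Er_Q(\zeta)\le C$, and $[\mathcal G]_k\le C\lambda^{-1/2}m\Lambda_k/\Omega_k=C\mu m$. □

At each step we shall discard a bounded number of events of probability at most $n^{-3}$. What remains is the *good event*. It has probability at least $1-1/n$, because $k^*\le C\log n$. For a random function $u$, the notation $\|u\|_k\le m$ means that on the good event $u$ belongs to a class of size at most $m$. Vectors and matrices are treated entrywise. Width and sup-norm may be bounded separately, by intersecting classes.

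The entries of $V$ are at most $a^{-d/2}$. By Lemma 5.1(iii), the bounds $\|u_l\|_l\le m$ for $l\le k$ therefore imply
$$\Bigl\|(\eta V)^ku_0+(1-\eta)\sum_{l=1}^k(\eta V)^{k-l}u_l\Bigr\|_k\le Cm .\tag{5.6}$$
The same holds for the matrix recursion in (5.2). In particular $\|\bar z_k\|_k\le C\mu$.

Call $F(x,y)$ *separated of size $m$* if, for $|x-y|\le h_k$, it is a sum of at most $C$ products $u(x)u'(y)$ with $\|u\|_k\le m$ and $\|u'\|_k\le1$. A product of separated functions of sizes $m,m'$ is separated of size $Cmm'$.

Every fixed polynomial in $v$ is separated, with bounded nonrandom factors. To see this, let $\phi_j$ be the $3$-periodic function with $\phi_j(t)=t$ on $[j-1,j+2)$. For $|v_i|\le1$,
$$v_i=\sum_{j=0}^2\mathbf 1\bigl(\lfloor x_i/h_k\rfloor\equiv j\bmod3\bigr)\bigl(\phi_j(y_i/h_k)-\phi_j(x_i/h_k)\bigr).$$

**Lemma 5.3.** *If $F$ is separated of size $m$, then*
$$\|S_kF\|_k\le Cm,\qquad\|T_kF\|_k\le C\tau_km/\mu .$$
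*Let $s\ge0$ be separated of size $m\le c$, and let $\pi(v)$ be a fixed polynomial. Then the same bounds hold for $F=\pi\,(K_s(s)-1)$. They hold with $m^2$ in place of $m$ for $F=\pi\,(K_s(s)-1+c_ss)$.*

*Proof.* The first claim follows from Lemmas 5.1 and 5.2 by taking the factors $u(x)$ out of the sums.

For the others, rescale the factors of $s$ and $\pi$ so that all belong to one class $\mathcal F$ of size at most $1/6$. The class $\mathcal F^\infty$ of all finite nonempty products of its members has size at most $\sum_{j\ge1}3^{j-1}6^{-j}\le1$. The function $\pi s^j$ is a linear combination of products $u(x)u'(y)$ with $u,u'\in\mathcal F^\infty$. The coefficients are nonrandom, with absolute sum at most $C(Cm)^j$. A single application of Lemma 5.2, to $\mathcal F^\infty$, now bounds all $T_k[\pi s^j]$ at once. Lemma 5.1 does the same for $S_k[\pi s^j]$. Summing the power series of $K_s$ completes the proof. □

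**5.3. Proofs of Theorems 3.1 and 3.2.** Both follow from one recursive bound.

**Lemma 5.4.** *There are constants $C_1\ge1$ and $c_1>0$ with the following property. Put $\alpha_0=C_1$ and $\alpha_k=C_1(1+\tau_k\alpha_{k-1}^2)$. If $\mu\alpha_{k^*}\le c_1$, then $\|z_k\|_k\le\mu\alpha_k$ for $k\le k^*$. Moreover, for $k\ge1$, on the good event,*
$$\|z_k-\bar z_k\|_k\le C\mu\tau_k\alpha_{k-1}^2,\qquad\|B_k-\bar B_k\|_k\le C\mu^2\alpha_{k-1}^2,\qquad\max_{|x-y|\le h_k}s_k\le C\mu^2\alpha_{k-1}^2 .$$

*Proof.* The sequences $\tau_k$ and $\alpha_k$ are nondecreasing. Suppose that $\|z_l\|_l\le\mu\alpha_l$ and $\|B_l-\bar B_l\|_l\le c$ for $l<k$, with $c$ small. This holds for $l=0$ if $C_1$ is large.

By Lemma 5.1 and the Neumann series, $B_l$ and $B_l^{-1}$ have size at most $C$. Hence $\|t_l\|_{l+1}\le C\mu\alpha_l$, and $s_{l+1}$ is separated of size $C\mu^2\alpha_l^2$. Subtract the nonadaptive recursion from (5.2), and apply Lemma 5.3 and (5.6). This gives the three displayed bounds, with constants independent of $C_1$. Since $\|\bar z_k\|_k\le C\mu$, the induction closes for large $C_1$ and small $c_1$. □

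*Proof of Theorem 3.1.* If $\lambda/\Lambda$ is large, then $\tau_k\le(2C_1)^{-2}$ and hence $\alpha_k\le2C_1$ for all $k$. Also $\mu^2\le\Lambda/\lambda$ is small. Lemma 5.4 gives $s_k\le C\mu^2$, which implies $\mathcal P$. It also gives $|t_k-\bar t_k|\le C(\mu\tau_k+\mu^3)\le C\mu\Lambda/\lambda$. Now use (5.1). □

*Proof of Theorem 3.2.* Let $k'$ be the last index with $h_{k'}^\kappa\le c'\lambda$. For small $c'$, (2.2) gives $\tau_k\le(2C_1)^{-2}$ for $k\le k'$, and $\tau_{k'+j}\le a^{\kappa j}$. Thus $\alpha_{k'}\le2C_1$ and $\alpha_{k'+j}\le2C_1a^{\kappa j}\alpha_{k'+j-1}^2$. It follows that
$$2^{-j}\log\alpha_{k'+j}\le\log(2C_1)+\sum_{i\ge1}2^{-i}\log(2C_1a^{\kappa i})\le C .$$
The condition $h_{\max}\le ch^*(\lambda)$ makes $2^{k^*-k'}/\log\lambda$ as small as we wish. So $\alpha_{k^*}\le\lambda^{1/8}$, while $\mu\le\lambda^{-1/4}$. Lemma 5.4 gives $s_k\le C\lambda^{-1/4}$, which implies $\mathcal P$. □

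**5.4. Construction of the noise.** The rest of the Appendix proves Theorem 3.3. Write $\ell=\log\lambda$, $\Phi_k(y)=(K\psi)(y/h_k)$ and $\langle F,F'\rangle=\sum_{y\in\mathbb Z^d}F(y)F'(y)$. From now on $\bar B_k$ denotes the constant value of this matrix away from the boundary. The norm $\|\cdot\|_A$ is submultiplicative, and $\|\phi(\cdot/h)\|_A$ is bounded uniformly in $h$ for $\phi\in C_c^\infty(\mathbb R^d)$.

Let $k_0$ be the first index with $h_{k_0}^\kappa\ge C_3\lambda/\rho$, where $C_3\ge1$ is chosen below, and put $h=h_{k_0}$. Let $\widehat\Gamma_0$ be the sign of the Fourier transform of $K(\cdot/h)$, so that $\langle K(\cdot/h),\Gamma_0\rangle=\mathcal L(h)$. Take a smooth radial function $\chi$ that is supported in $a^{-1/2}<|v|<a^{1/2}$ and equals $1$ near the unit sphere. Set $\Gamma=\chi(\cdot/h)\Gamma_0$. This function is real and even, $\Gamma(0)=0$, and
$$|\widehat\Gamma|\le C,\qquad|\langle\Phi_k,\Gamma\rangle|\le C\quad(k\ne k_0),\qquad|\langle\Phi_{k_0},\Gamma\rangle|\asymp h^\kappa.\tag{5.7}$$

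Indeed, $|\widehat\Gamma|\le\|\chi(\cdot/h)\|_A$. For $k<k_0$ the supports of $\Phi_k$ and $\Gamma$ are disjoint. For $k>k_0$ the functions $\chi(v)(K\psi)(a^{k_0-k}v)$ are uniformly smooth, with a common compact support. For $k=k_0$, the first coordinate is at least $\mathcal L(h)-C$, because $(1-\chi)K\in C_c^\infty$. All coordinates are $O(\mathcal L(h))$ by submultiplicativity. Now (2.2) applies.

The errors will have the covariance function
$$\Sigma(y)=\mathbf 1(y=0)+\vartheta\,\Gamma(y).$$
To choose $\vartheta$, put $c_2=(1-\eta)c_sa^d>0$ and $b=\vartheta\lambda^{-1}\langle\Phi_{k_0},\Gamma\rangle$. Define vectors $g_k$ by $g_k=0$ for $k<k_0$ and
$$\bar B_{k_0}g_{k_0}=(1-\eta)b,\qquad\bar B_kg_k=M_k\bar B_{k-1}g_{k-1}\quad(k>k_0),$$
where, for all $k\ge1$,
$$M_k=\eta D^{-1}+c_2h_k^{-d}\sum_y\Phi_k(y)\bigl(R(y/h_k)g_{k-1}\bigr)^\top.$$

The polynomial $v\mapsto(R(v)g)^\top\bar B_{k-1}g$ has degree at most $q$ and coefficients $O(|g|^2)$. Its constant term is at least $c|g|^2$. The quadratic part of the map $g_{k-1}\mapsto\bar B_kg_k$ is $c_2$ times the matrix in (A2), applied to this coefficient vector. Hence there is $C_2\ge2$, independent of $C_3$, such that for $k>k_0$
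$$|g_{k-1}|\ge C_2\quad\Longrightarrow\quad C_2^{-1}|g_{k-1}|^2\le|g_k|\le C_2|g_{k-1}|^2 .\tag{5.8}$$

Choose $J$ with $C_2^{2^{J+1}}\le\lambda^{1/3}<C_2^{2^{J+2}}$, so that $2^J\asymp\ell$. By (5.8), $|g_{k_0+J}|$ is at most $\lambda^{1/3}$ when $|g_{k_0}|=C_2$, and at least $\lambda^{1/3}$ when $|g_{k_0}|=C_2^5$. By continuity we can fix $\vartheta>0$ with
$$C_2\le|g_{k_0}|\le C_2^5,\qquad|g_{k_0+J}|=\lambda^{1/3}.$$
Then (5.7) gives $\vartheta\le C\lambda h^{-\kappa}\le C\rho/C_3$. For large $C_3$, the spectral density $1+\vartheta\widehat\Gamma$ lies in $[1-\rho,1+\rho]$, as required.

Put $k_1=k_0+J+1$. The index in Theorem 3.3 is $k_1+1$, and $h_{k_1+1}=a^{J+2}h\le C\rho^{-1/\kappa}h^*(\lambda)$. Let $A_k=\prod_{k_0\le l<k}|g_l|$, with $A_k=1$ for $k\le k_0$. Since $C^J\le\ell^C$, (5.8) yields
$$\ell^{-C}\le|g_k|/A_k\le\ell^C\quad(k_0\le k\le k_1),\qquad \ell^{-C}\le\lambda^{-2/3}A_{k_1}\le\ell^C.\tag{5.9}$$

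The statistics in Theorem 3.3 depend only on observations within distance $Ch_{k_1}$ of the given point. We therefore replace $\mathcal X$ by a cube of side $Ch_{k_1}$ around that point. Then $L\asymp\ell$, $k_1\le C\ell$, and
$$\tau_k\le C\ell/\lambda+C\ell\,a^{\kappa(k-k_0)}\le\ell^C\quad(k\le k_1),\qquad\Omega_k\ge c\lambda/\sqrt\ell\quad(k\ge k_0).\tag{5.10}$$
Functions of step $k$ are set to zero within distance $h_0+\dots+h_k$ of the boundary. This does not increase sizes or widths. On the remaining points, the recursions coincide with those on $\mathbb Z^d$.

**5.5. Gaussian approximation.** Define stationary Gaussian fields by $\tilde z_0=z_0$ and
$$\tilde z_k=\eta V\tilde z_{k-1}+(1-\eta)\Bigl\{T_k\psi+c_sa^{d/2}S_k\bigl[\psi\,(Rg_{k-1})^\top\bar B_{k-1}\tilde\Delta_k\bigr]\Bigr\}.$$
Here $\tilde t_k=\bar B_k^{-1}\tilde z_k$ and $\tilde\Delta_k=\tilde t_{k-1}(x)-R\,\tilde t_{k-1}(y)$. Put also $\tilde s_k=\frac12\tilde\Delta_k^\top\bar B_{k-1}\tilde\Delta_k$.

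Equivalently, $\tilde z_k(x)=\lambda^{-1/2}h_k^{-d/2}\sum_yG_k(y-x)\varepsilon_y$, where $G_0=\Phi_0$ and
$$G_k=M_kG_{k-1}+N_k*G_{k-1}+(1-\eta)\Phi_k,\tag{5.11}$$
$$N_k(y)=-c_2h_k^{-d}\,\Phi_k(y)\,(Rg_{k-1})^\top\bar B_{k-1}R\,\bar B_{k-1}^{-1},\qquad R=R(y/h_k).$$

For $k\le k_0$ we have $\tilde z_k=\bar z_k$. Each later step multiplies the bounds on $\|\tilde z_k\|_k$ and $h_k^{-d/2}\|G_k\|_2$ by at most $C|g_{k-1}|$. For a large constant $C_4$, redefine $\alpha_k=C_4^{1+(k-k_0)_+}A_k$ and put $m_k=\mu\alpha_k$. Then
$$\|\tilde z_k\|_k\le m_k,\qquad\|G_k\|_2\le\alpha_kh_k^{d/2}.$$
By (5.9), for $k\le k_1$,
$$\alpha_{k-1}^2/\alpha_k\le\ell^C,\qquad m_{k-1}\le\ell^C\lambda^{-1/6},\qquad m_k\le\ell^C\lambda^{1/6}.\tag{5.12}$$

Put $\gamma_k=\lambda^{-1}\bar B_k^{-1}\langle G_k,\Sigma\rangle$, so that $\mathbf E\,\tilde t_k(y)\varepsilon_y=\lambda^{1/2}h_k^{-d/2}\gamma_k$. By (5.7) and (5.11),
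$$\bar B_k(\gamma_k-g_k)=M_k\bar B_{k-1}(\gamma_{k-1}-g_{k-1})+\lambda^{-1}\langle N_k*G_{k-1},\Sigma\rangle+O(1/\lambda).$$
Parseval's identity bounds the pairing by $C\|N_k\|_2\|G_{k-1}\|_2\le C|g_{k-1}|\alpha_{k-1}$. For $k\le k_0$ we have $N_k=0$, and $M_k=\eta D^{-1}$ is a strict contraction. Since $\gamma_0=O(1/\lambda)$, it follows that
$$|\gamma_k-g_k|\le\ell^C\alpha_k/\lambda,\qquad k\le k_1.\tag{5.13}$$

The next lemma identifies the feedback term.

**Lemma 5.5.** *For $1\le k\le k_1$, the function*
$$e_k=T_k[\psi\tilde s_k]+a^{d/2}S_k\bigl[\psi\,(Rg_{k-1})^\top\bar B_{k-1}\tilde\Delta_k\bigr]$$
*satisfies $\|e_k\|_k\le\ell^Cm_k/\lambda$.*

*Proof.* Write $m=m_{k-1}$ and $\gamma=\gamma_{k-1}$. Let $U,U'$ be coordinates of $\tilde t_{k-1}$, and let $\beta,\beta'$ be the corresponding coordinates of $a^{d/2}\gamma$. The sizes and standard deviations of $U,U'$ are at most $Cm$. For a bounded nonrandom $\phi$ put
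$$X_1=T_k[\phi U]-\beta S_k\phi,\qquad X_2=T_k[\phi UU']-S_k[\phi(\beta U'+\beta'U)].$$
By Lemmas 5.1(iv) and 5.2, $X_j$ lies in a class of width at most $C(\mu m^j+|\gamma|m^{j-1}/\Omega_k)$.

For the sup-norm, fix $x$ and put $p_y=\lambda^{-1/2}h_k^{-d/2}K(v)\phi(y)$. Then $\|p\|_2^2\le C/\lambda$. In terms of Wick products,
$$X_1(x)=\sum_yp_y:\!U(y)\varepsilon_y\!:,\qquad X_2(x)=\sum_yp_y\bigl\{:\!U(y)U'(y)\varepsilon_y\!:+\ \varepsilon_y\,\mathbf E\,U(y)U'(y)\bigr\}.$$
Let $\Sigma_U,\Sigma_{U'}$ be the covariance matrices of $U,U'$, and let $\circ$ be the entrywise product. By the Wick isometry, and because symmetrization is a contraction, the cubic sum has variance at most $3!\,p^\top(\Sigma_U\circ\Sigma_{U'}\circ\Sigma)p$. Schur's inequality $\|A\circ\Sigma\|\le\|\Sigma\|\max_yA_{yy}$, valid for positive semidefinite $A$, bounds this by $Cm^4/\lambda$. The other sums are treated in the same way. Thus $\mathbf EX_j(x)^2\le Cm^{2j}/\lambda$.

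A Gaussian polynomial $X$ of degree at most three satisfies $\mathbf P(|X|>r\|X\|_{L^2})\le\exp(-cr^{2/3})$ for $r\ge2$, see Janson (1997, Chapter 6). After discarding an event of probability $n^{-3}$, we get $|X_j|_\infty\le CL\mu m^j$. Hence
$$\|X_j\|_k\le C\bigl(L\mu m^j+|\gamma|m^{j-1}/\Omega_k\bigr).$$

Now write $\psi\tilde s_k$ in separated form. Its $y$-factors are of the types $\phi$, $\phi U$ and $\phi UU'$. The corresponding $x$-factors have sizes $Cm^2$, $Cm$ and $C$. Terms of the first type contribute at most $C\mu m^2$ to the size of $T_k[\psi\tilde s_k]$. In the others, replace $T_k[\cdot]$ by the $S_k$-expression from $X_1$ or $X_2$. These expressions add up to $S_k$ applied to the derivative of $\psi\tilde s_k$ with respect to $\tilde t_{k-1}(y)$ in the direction $a^{d/2}\gamma$. This is $-a^{d/2}S_k[\psi(R\gamma)^\top\bar B_{k-1}\tilde\Delta_k]$. Therefore
$$\|e_k\|_k\le C\bigl(L\mu m^2+|\gamma|m/\Omega_k+|\gamma-g_{k-1}|\,m\bigr).$$
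The claim follows from (5.10), (5.12) and (5.13), since $g_{k-1}=0$ for $k\le k_0$ and $|g_{k-1}|m\le m_k$. □

**Lemma 5.6.** *On the good event, $B_{k_1}\ge cI$ and $|t_{k_1}-\tilde t_{k_1}|\le1$ at all points retained at step $k_1$.*

*Proof.* We show by induction that
$$\|z_k-\tilde z_k\|_k\le r_km_k,\qquad\|B_k-\bar B_k\|_k\le Cm_{k-1}^2,$$
where $r_k\le\lambda^{-1/4}$. Both differences vanish for $k=0$.

Write $m=m_{k-1}$. As in Lemma 5.4, $s_k$ is separated of size $Cm^2$, and the bound on $B_k$ follows. Further, $\|t_{k-1}-\tilde t_{k-1}\|_k\le Cm(r_{k-1}+m^2)$. So $s_k-\tilde s_k$ is separated of size $Cm^2(r_{k-1}+m^2)$. By Lemma 5.3, the function $e_k'=T_k[\psi(K_s(s_k)-1+c_s\tilde s_k)]$ satisfies
$$\|e_k'\|_k\le C\tau_k\frac{\alpha_{k-1}^2}{\alpha_k}(r_{k-1}+m^2)\,m_k .$$
The two recursions give
$$z_k-\tilde z_k=\eta V(z_{k-1}-\tilde z_{k-1})+(1-\eta)(e_k'-c_se_k).$$
By (5.6), (5.12) and Lemma 5.5, we may take $r_0=0$ and
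$$r_k=\max\{1,\ C\tau_k\alpha_{k-1}^2/\alpha_k\}\,r_{k-1}+\ell^C\lambda^{-1/3}.$$
For $k\le k_0$ we have $\alpha_{k-1}^2/\alpha_k=C_4$. By (5.10), the maximum therefore equals $1$ for all but $O(\log\ell)$ indices $k\le k_1$. It never exceeds $\ell^C$. Hence $r_{k_1}\le\ell^{C\log\ell}\lambda^{-1/3}\le\lambda^{-1/4}$, which closes the induction. Finally, $|t_{k_1}-\tilde t_{k_1}|\le C\lambda^{-1/4}m_{k_1}\le1$. □

**5.6. Amplification of the noise.** It remains to show that $\tilde t_{k_1}$ is actually large. Put $\Theta=e^{\sqrt\ell}$. This exceeds every fixed power of $\ell$, and it is $\lambda^{o(1)}$.

**Lemma 5.7.** *There is $\xi$ with $\Theta\le h|\xi|\le2\Theta$ and $|\widehat G_{k_1}(\xi)|\ge\lambda^{2/3-o(1)}h^d$.*

*Proof.* Write $A=A_{k_1}$, $\Pi_l=M_{k_1}\cdots M_{l+1}$ and $\Pi=\Pi_{k_0}$. Then $\|\Pi_l\|\le\ell^CA$. Since $(1-\eta)\Pi b=\bar B_{k_1}g_{k_1}$, we also have $|\Pi b|\ge\ell^{-C}A$.

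Decompose $\Pi\psi(v)=\pi_0(v)+(1-|v|^2)\pi_1(v)$, where $\pi_0,\pi_1$ are polynomials and $\pi_0$ is harmonic. The coefficients of $\pi_0$ are $O(\max_{|\omega|=1}|\Pi\psi(\omega)|)$, and those of $\pi_1$ are $O(\|\Pi\|)$. Apply (2.2) with the orders $\delta$ and $\delta+1$, and recall that $\vartheta/\lambda\le Ch^{-\kappa}$. With $\beta=\min(1,\kappa)$ this gives
$$|\Pi b|\le C\max_{|\omega|=1}|\Pi\psi(\omega)|+C\|\Pi\|\,h^{-\beta}\log h .$$
The last term is negligible. So we can fix a unit vector $\omega$ with $|\Pi\psi(\omega)|\ge\ell^{-C}A$.

The Fourier integral of $K$ is a nonzero multiple of $|\xi|^{-d/2-\delta}J_{d/2+\delta}(|\xi|)$, where $J_{d/2+\delta}$ is the Bessel function, see Stein and Weiss (1971, Chapter IV). Differentiate this formula and use the Bessel asymptotics. With $\nu=d-\kappa$ and a complex constant $c_0\ne0$, we obtain
$$\int K(v)\psi(v)e^{i\theta\omega\cdot v}dv=\theta^{-\nu}\bigl\{c_0e^{i\theta}\psi(\omega)+\overline{c_0}\,e^{-i\theta}\psi(-\omega)+O(\theta^{-\beta})\bigr\}.$$
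This holds for all $\theta>0$, being trivial for $\theta\le1$.

Since $K$ is radially monotone, replacing the sum $\widehat\Phi_l(\xi)$ by the corresponding integral costs $O(h_l^{d-1}(1+h_l|\xi|))$. Put $a_l=h_l/h$. For $l\le k_1$ and $\Theta\le\theta\le2\Theta$ it follows that
$$\widehat\Phi_l(\theta\omega/h)=h^d\theta^{-\nu}\Bigl\{a_l^\kappa\bigl(c_0e^{ia_l\theta}\psi(\omega)+\overline{c_0}\,e^{-ia_l\theta}\psi(-\omega)\bigr)+O(\ell^C\Theta^{-\beta})\Bigr\}.\tag{5.14}$$

At these frequencies, summation by parts gives $\|\widehat N_l\|\le C|g_{l-1}|/\Theta$. Iterate the Fourier transform of (5.11) and drop the matrices $\widehat N_l$. Each product of transfer matrices changes by at most $\ell^CA/\Theta$. Therefore
$$\widehat G_{k_1}=\Pi_0\widehat\Phi_0+(1-\eta)\sum_{l=1}^{k_1}\Pi_l\widehat\Phi_l+O(\ell^CAh^d\Theta^{-\nu-1}).$$
Apart from $a_{k_0}=1$, all the numbers $\pm a_l$ stay at distance at least $1-1/a$ from $1$. So (5.14) yields
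$$\frac1\Theta\int_\Theta^{2\Theta}h^{-d}\theta^\nu e^{-i\theta}\,\widehat G_{k_1}(\theta\omega/h)\,d\theta=(1-\eta)c_0\Pi\psi(\omega)+O(\ell^CA\Theta^{-\beta}).$$
The right side has modulus at least $\ell^{-C}A$. Now (5.9) proves the lemma. □

*Proof of Theorem 3.3.* Let $k=k_1+1$ and translate $x$ to the origin. Take $\xi$ from Lemma 5.7. We have $h_k|\xi|\ge1$ and $|\xi|\le1/\ell$. Counting along lines in the direction of the largest coordinate of $\xi$ shows that
$$|1-e^{i\xi\cdot y}|\ge1/\ell$$
for all but a fraction $O(1/\ell)$ of the points $|y|\le h_k$. For such $y$, the matrix $I-e^{i\xi\cdot y}R(v)$ has an inverse of norm at most $C\ell^{q+1}$, because $(R-I)^{q+1}=0$.

Write $\tilde\Delta_k(0,y)=\lambda^{-1/2}h_{k_1}^{-d/2}\sum_uF(u)\varepsilon_u$. Then $F$ is supported on at most $Ch_k^d$ points, and
$$\widehat F(\xi)=\bigl(I-e^{i\xi\cdot y}R(v)\bigr)\bar B_{k_1}^{-1}\widehat G_{k_1}(\xi).$$
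The spectral density is at least $1/2$. By Cauchy–Schwarz,
$$\mathbf E|\tilde\Delta_k(0,y)|^2\ge c\lambda^{-1}h_k^{-d}\|F\|_2^2\ge c\lambda^{-1}h_k^{-2d}|\widehat F(\xi)|^2\ge\lambda^{1/3-o(1)}.$$
Thus one coordinate of this Gaussian vector has standard deviation at least $\lambda^{1/6-o(1)}$. Consequently $\mathbf P(|\tilde\Delta_k(0,y)|\le\lambda^{1/7})\to0$, uniformly over these $y$.

By Lemma 5.6, on the good event $|\tilde\Delta_k(0,y)|>\lambda^{1/7}$ implies $s_k(0,y)\ge c\lambda^{2/7}\ge\lambda^{1/4}$. Markov's inequality gives the statement about the fraction of points $y$.

The same variance bound holds for $\tilde t_{k_1}(0)$. By (5.1), the left side of (3.1) equals $\lambda\,t_{k_1}(0)^\top B_{k_1}(0)\,t_{k_1}(0)$. It is therefore at least $\lambda^{5/4}$ with probability $1-o(1)$. □
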